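# Unit-Level Allocation Achieves 8/9 of the Optimum at Every Level of Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shirali, Abebe, and Hardt showed that allocating resources through units such as schools or hospitals competes with individual prediction when inequality between units is high. Their administrators follow a fixed rule. We ask what aggregate statistics can achieve at any level of inequality, when administrators hold arbitrary private information and use it to benefit their own units. We give an explicit rule that measures two group averages per unit, makes honest participation a dominant strategy, and attains 8/9 of the value of a free, optimal predictor with access to everything the administrators know. The guarantee holds for every budget and every unit profile, and no mechanism can improve it. If administrators may also value funding for its own sake, the optimal constant is 3/4, and one average suffices. By comparison, ranking individuals with a perfectly calibrated predictor can lose half of the value when units supply the records.

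## 1 Introduction

Public programs usually reach people through schools, hospitals, or local governments. These units know a great deal about their members, and they often produce the records on which a central risk predictor is trained. A central agency can try to extract that knowledge and rank individuals itself. It can also divide the budget among units and let them choose.

Shirali, Abebe, and Hardt (2024) formalized this choice as one between individual-level allocation (ILA) and unit-level allocation (ULA). They proved that ULA does well when inequality between units is high and the budget is not too large. Their conditions leave out the case of low inequality and cheap prediction. They also take the conduct of administrators as given. The two issues are connected. When units look alike on average, the agency has to ask them where need is concentrated, and then their answers determine their funding.

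We determine the best worst-case guarantee available in this situation. With a suitable funding rule, inequality is no longer needed. The loss is at most one ninth, and in the worst case this loss is unavoidable. Table 1 gives an overview.

| Allocation rule | Averages measured per unit, besides the unit's own | Worst-case share of the optimum |
|---|---|---|
| Any rule based on unit averages, including ULA | none | at most $2\sqrt\beta$ |
| ILA on records supplied by units | any number | at most $1/2$ |
| Quota rule (Section 3) | one | $3/4$, optimal if administrators may value funding itself |
| Target rule (Section 4) | two | $8/9$, optimal if they value their unit's welfare |

*Table 1: Guarantees with strategic administrators. Here $\beta$ is the fraction of the population that the budget can treat.*

### 1.1 Our Results

Each administrator privately knows the probability that each member of her unit is in need. The center can measure the share in need within a group that she names. Our benchmark pools the knowledge of all administrators and allocates optimally, at no cost.

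**An optimal unit-level allocation.** Suppose administrators maximize the welfare of their own units. Our *target rule* measures one shortlist in each unit, converts the measurement into a welfare target, and funds the unit up to that target. The rule is deterministic, uses no payments or prior, and cannot be profitably manipulated even by coalitions. It always achieves $8/9$ of the benchmark (Theorem 4.2). No mechanism has a better guarantee, even with randomization, interaction, arbitrarily many group statistics, and a choice of equilibrium (Theorem 5.1).

**Administrators who value funding.** Suppose instead that utilities are unknown nondecreasing functions of welfare and funding. A simpler *quota rule* achieves $3/4$, and this is also optimal (Theorems 3.4 and 5.2).

**The role of inequality.** Let $\rho_k$ be the share of unit $k$ that is not in need. If the units with $\rho_k\le r$ are large in total relative to the budget, the loss falls to $r/9$. This is again tight (Corollary 4.3 and Theorem 5.1).

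**Extensions.** The $8/9$ guarantee covers heterogeneous effects, spillovers within units, and group interventions, with the budget met in expectation (Section 6). Shortlist statistics can be estimated from samples whose size does not grow with the size of the unit. Honesty remains exactly dominant (Section 7).

**Summary.** A central predictor built from information that units already have can improve on unit-level allocation by at most $12.5\%$. We make no such claim about a predictor that knows something the administrators do not.

### 1.2 Related Work

The work of Shirali et al. (2024) belongs to a line of research on the value of prediction in allocation (Perdomo et al., 2023; Perdomo, 2024; Fischer-Abaigar et al., 2026). Casacuberta and Hardt (2026) bound the number of samples needed to select units. Jacobsen and Kohli (2026) add sampling costs and privacy, and again find that high inequality favors ULA. Neither of these follow-ups treats units as strategic.

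Our design is closest to that of Guo and Shmaya (2023), who study one agent who can hide projects from a principal. The idea of promising an agent the best payoff she could get from any single proposal comes from their mechanism. Their problem has no shared budget, and its objective is additive regret. Appendix A discusses further connections.

## 2 Our Model

There are $M$ units, each a continuum of individuals of mass $N$. An individual is either in need (low welfare) or not. A treatment costs $1$. It yields a gain of $1$ if the recipient is in need, and $0$ otherwise. This is the accounting by which Shirali et al. bound the value of ULA, with cost and effect size normalized. The budget is $B=\beta MN$, where $0<\beta\le1$. The *value* of an allocation is its total gain.

**Local information.** The administrator of a unit knows a probability of need $\tau_i\in[0,1]$ for each member $i$. These probabilities are arbitrary. She may know nothing, so that $\tau$ is constant, or everything, so that $\tau$ is binary.

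**Groups and their statistics.** A *group* is a measurable function $g$ from a unit to $[0,1]$, where fractional values mean membership by lottery. It has size $x=\int g$ and gain $v=\int g\tau$. Its *statistic* is the share not in need, $1-v/x$. The statistic of the whole unit is the publicly known $\rho_k$. Since need is binary, size and statistic determine every aggregate of the group's need indicators.

Let $V_k(x)$ be the largest gain of a group of size $x$ in unit $k$. It is attained by taking individuals in decreasing order of $\tau$. We call any continuous, concave, nondecreasing function on $[0,N]$ with $0\le V(x)\le x$ a *gain curve*. Each $V_k$ is one. The associated *cost curve*
$$C_k(u)=\min\{x:V_k(x)\ge u\},\qquad 0\le u\le V_k(N),$$
is continuous, convex, and strictly increasing, with $C_k(0)=0$ and $C_k(u)\ge u$.

**The benchmark.** Define
$$\mathrm{OPT}(B)=\max\Big\{\sum_kV_k(y_k):\ \sum_ky_k\le B,\ 0\le y_k\le N\Big\}.$$
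This is the value of ILA with free access to every $\tau_i$. It bounds the value of any predictor whose inputs are reflected in the administrators' probabilities.

**Mechanisms.** A *mechanism* is any finite, possibly randomized protocol of the following form. Each administrator exchanges messages with the center and successively partitions her unit into groups. The center sees their sizes and may measure their statistics. Finally, it treats a uniformly random fraction of each group, within the budget. There are no payments.

ULA measures only the $\rho_k$. ILA *on records supplied by units* is also a mechanism: a group consists of the members of a unit who were given the same record, the center learns the exact risk of each record, and it treats in decreasing order of risk.

**Motives.** An administrator is *parochial* if she maximizes the expected gain of her own unit. She is *monotone* if her utility is any nondecreasing function of her unit's gain and spending. The latter class includes *budget maximizers*, who care only about expected spending (Niskanen, 1971).

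**Definition 2.1 (Guarantees and caps).** A mechanism *guarantees* $\alpha$ if its prescribed honest strategy is dominant and honest play yields at least $\alpha\,\mathrm{OPT}(B)$ on every instance. A class of mechanisms is *capped at* $\alpha$ if, for some prior with independent information across units, every Bayes–Nash equilibrium of every mechanism in the class has expected value at most $\alpha\,\mathbb E[\mathrm{OPT}(B)]$.

A cap rules out any larger guarantee, even if the center knows the prior and selects the equilibrium.

## 3 Illustrating the Key Idea

We first show why the two standard approaches fall short. We then present a simple rule that already contains the main idea.

### 3.1 Averages Hide Need, and Rankings Invite Pooling

Consider two units with $N=B=100$. In the first, ten people are certainly in need and the others have risk $0.01$. In the second, everyone has risk $0.1$. The optimum treats the ten certain cases and ninety people in the second unit, for a value of $19$.

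Funding the unit with the higher average need yields only $10.9$. Ranking individuals does no better once the first administrator responds to it. She gives all her members the same record. A calibrated predictor assigns them risk $0.109$, and her unit takes the entire budget.

**Proposition 3.1.** *Suppose administrators are parochial.*

1. *For fixed $\beta$ and $M\to\infty$, mechanisms that measure only the $\rho_k$ are capped at $2\sqrt\beta+o(1)$.*
2. *For every $\epsilon>0$, ILA on records supplied by units is capped at $1/2+\epsilon$.*

### 3.2 Funding a Share of the Best Shortlist

A unit should never lose by revealing that its need is concentrated. We therefore credit it with the best claim it could have made by pooling. To keep such claims affordable, we fund only a share of each.

Fix a desired guarantee $\alpha<1$ and a shadow price $\lambda$ for the budget. For a shortlist of size $x$ and gain $v$, define the share
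$$
\phi_\lambda(x,v)=\begin{cases}\dfrac{\alpha v-\lambda x}{v-\lambda x},&\lambda x<\alpha v,\\[6pt]0,&\text{otherwise.}\end{cases}\tag{1}
$$
This is the smallest random fraction of the shortlist whose net gain reaches $\alpha v-\lambda x$. It is nondecreasing in $v$ and nonincreasing in $x$ and $\lambda$.

Call $(x,v)$ a *certificate* for a gain curve $V$ if $0\le x\le N$ and $0\le v\le V(x)$. Throughout, $W$ is either the set of all certificates or a finite nonempty set of them. The *quota* and the *target* are
$$
Q(\lambda)=\max_{(x,v)\in W}x\,\phi_\lambda(x,v),\qquad T(\lambda)=\max_{(x,v)\in W}v\,\phi_\lambda(x,v).\tag{2}
$$
Until Section 7, our rules use the set of all certificates.

**Lemma 3.2.** *Both maxima are attained. The functions $Q$ and $T$ are continuous and nonincreasing on $[0,\alpha]$, and vanish at $\alpha$.*

**Quota rule.** Set $\alpha=3/4$.

1. Each administrator announces a gain curve, which is not verified. The center computes the resulting functions $\widetilde Q_k$ and picks the least $\lambda\in[0,\alpha]$ with $\sum_k\widetilde Q_k(\lambda)\le B$.
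2. Each administrator names a shortlist. The center measures its statistic and so learns its size and gain $(x,v)$.
3. The unit receives $\min\{\widetilde Q_k(\lambda),\,x\phi_\lambda(x,v)\}$ treatments to distribute.

An honest administrator announces $V_k$, names a shortlist attaining $Q_k(\lambda)$, and treats her highest-risk members. The next lemma says that her quota is neither much too small nor much too large.

**Lemma 3.3.** *Let $\alpha=3/4$ and $Q=Q(\lambda)$. For every $(y,u)\in W$,*
$$V(Q)-\lambda Q\ \ge\ \alpha u-\lambda y.$$

*Proof.* If $Q=0$, the right side is nonpositive. Otherwise let $(x,v)$ attain $Q$, so that $Q<x$. Concavity gives $V(Q)\ge Qv/x\ge\lambda Q$. We may thus assume $\alpha u>\lambda y$.

If $y\ge Q$, concavity and the definition of $Q$ give
$$V(Q)-\lambda Q\ge\frac Qy(u-\lambda y)\ge\phi_\lambda(y,u)(u-\lambda y)=\alpha u-\lambda y.$$

If $y<Q$, put $z=\lambda x/V(x)<3/4$ and $w=V(y)/V(x)\le1$. Then $Q/x\le(3/4-z)/(1-z)$. By concavity, $V(Q)-V(y)\ge(Q-y)(V(x)-V(y))/x$. Hence
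$$
\lambda(Q-y)-\big(V(Q)-V(y)\big)\le\frac{Q-y}{x}\,V(x)\,(z+w-1)\le\frac{z(3/4-z)}{1-z}\,V(y)\le\frac14V(y).
$$
The second inequality uses $z+w-1\le zw$. The third follows from $(z-1/2)^2\ge0$. Rearranging and using $u\le V(y)$ completes the proof. ∎

**Theorem 3.4.** *With monotone administrators, the quota rule guarantees $3/4$ for every number of units, every profile, and every budget.*

*Proof.* Fix the other announcements. Let $\lambda$ be the price when $k$ is honest, and $\lambda'$ the price when she deviates. If $\lambda'\ge\lambda$, the measurement limits her quota to $Q_k(\lambda')\le Q_k(\lambda)$. If $\lambda'<\lambda$, then $\lambda>0$, so the announced quotas summed to $B$ when she was honest. The other announced quotas have weakly grown, so hers has not. In both cases neither her spending nor her gain increases.

Under honest play, either $\lambda=0$ or $\sum_kQ_k=B$. Let $(y_k)$ attain $\mathrm{OPT}(B)$. By Lemma 3.3,
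$$
\sum_kV_k(Q_k)=\lambda B+\sum_k\big(V_k(Q_k)-\lambda Q_k\big)\ge\lambda B+\sum_k\big(\tfrac34V_k(y_k)-\lambda y_k\big)\ge\tfrac34\mathrm{OPT}(B).\qquad∎
$$

## 4 An Optimal Unit-Level Allocation

The quota rule gives a well-informed unit as many treatments as it could have obtained by pooling. A parochial administrator only needs to receive as much *gain*. Since she targets well, she reaches that gain with fewer treatments, and the savings can go to other units.

### 4.1 The Target Rule

We include a *reserve rate* $s\in[0,1)$, the gain per treatment that the center can obtain from unassigned funds. The basic case is $s=0$. Set $\alpha=(8+s)/9$.

1. Each administrator announces a gain curve, which is not verified. From it the center computes the demand $d_k(\lambda)=\widetilde C_k(\widetilde T_k(\lambda))$. It picks the least $\lambda\in[s,\alpha]$ with $\sum_kd_k(\lambda)\le B$.
2. Each administrator names a shortlist. The center measures its statistic, learns $(x,v)$, and sets the unit's target to $v\phi_\lambda(x,v)$.
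3. Each administrator names a group of recipients of size at most $d_k(\lambda)$, and the center measures its statistic. If its gain exceeds the target, the center treats only the fraction that meets the target. Otherwise it treats the whole group.

The amount $B-\sum_kd_k(\lambda)$ goes to the reserve. An honest administrator announces $V_k$, names a shortlist attaining $T_k(\lambda)$, and names her highest-risk members as recipients. She gains $T_k(\lambda)$ at cost $C_k(T_k(\lambda))$. Step 3 can also be carried out by tracking the unit's total gain during the rollout and stopping at the target.

### 4.2 Lower Bounding the Value

**Lemma 4.1.** *Let $\alpha=(8+s)/9$, $\lambda\in[s,\alpha]$, and $T=T(\lambda)$. For every $(y,u)\in W$,*
$$T-\lambda C(T)\ \ge\ \alpha u-\lambda y.$$

The definition of the share ensures that the target is large enough. The difficulty is that a broad shortlist may commit the center to treating people whose risk is below $\lambda$. Convexity reduces this concern to the sign of a quadratic. The constant $8/9$ is the point at which its discriminant reaches zero.

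**Theorem 4.2 (Guarantee of the target rule).** *Suppose administrators are parochial. For every number of units, every profile, and every budget, the following hold.*

1. *Honesty is a dominant strategy. Moreover, whatever the others do, no coalition can deviate from honesty so that one member gains and none loses.*
2. *Under honest play, the value, including the reserve, is at least*
$$\Big(1-\frac{1-s}{9}\Big)\mathrm{OPT}(B-p)+sp\qquad\text{for every }p\in[0,B].$$

*In particular, with $s=0$ the target rule guarantees $8/9$.*

Here $p$ is a price that ILA pays for its predictor. In the example of Section 3.1, the target rule has $\lambda=0$ and value $\frac89(10.9+10)\approx18.6$, against an optimum of $19$.

### 4.3 The Role of Inequality

Units with widespread need provide a reserve, since treating their members at random is already effective.

**Corollary 4.3.** *Let $r\in(0,1)$, and suppose $M_r\ge K=\lceil B/N\rceil$ units have $\rho_k\le r$. There is a mechanism in which honesty is dominant for parochial administrators and whose expected value is at least*
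$$\Big(1-\frac r9\Big)\Big(1-\frac K{M_r}\Big)\mathrm{OPT}(B-p)+(1-r)p\qquad\text{for every }p\in[0,B].$$

*Proof.* Set aside $K$ of these units at random. Run the target rule on the rest with $s=1-r$, and spread the reserve uniformly over the units set aside. Each unit is set aside with probability at most $K/M_r$. The optimum among the remaining units is therefore at least $(1-K/M_r)\mathrm{OPT}(B-p)$ in expectation. Now apply Theorem 4.2. ∎

Let $\bar\rho$ and $G$ be the mean and Gini index of the $\rho_k$. Shirali et al. introduced the critical value
$$q_c=\bar\rho\,\frac{1-\bar\rho-G}{1-\bar\rho-\bar\rho G},$$
which decreases as inequality grows.

**Corollary 4.4.** *Fix $\bar\rho\in(0,1)$ and $G$, and let $M\to\infty$ with $\beta\to0$. For suitable $r$, the mechanism of Corollary 4.3 achieves $1-q_c/9-o(1)$ of the optimum. It eventually exceeds $\mathrm{OPT}(B-p)$ for any fixed price share*
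$$\frac pB>\frac{q_c}{9-8q_c}.$$

The corresponding condition of Shirali et al. is $p/B>q_c$. At $q_c=1/2$, the sufficient price falls from one half of the budget to one tenth. Their condition needs no local knowledge. Ours applies when administrators know what the predictor would know, even if they use that knowledge strategically.

## 5 Limits of Every Allocation Mechanism

We now show that the constants above cannot be improved. In each construction, a unit's population is fixed and only the administrator's knowledge is uncertain. A better-informed administrator can always act like a less-informed one, so she must be treated at least as well.

**Theorem 5.1 (Parochial administrators).** *Let $t\in(0,1)$. Suppose $1-\rho_k\le t$ in every unit, and $L\ge1$ units have $1-\rho_k=\pi$, where $0<\pi\le3t/(4-t)$. For every budget $B\le LN\pi/(3t)$, the class of all mechanisms is capped at*
$$\Big(1-\frac{1-t}{9}\Big)\Big/\Big(1-\frac1{2\sqrt L}\Big).$$

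Take $L=M$ and $\pi=3t/(4-t)$, and let $t\to0$ and $M\to\infty$. This shows that $8/9$ is optimal for every $\beta\le1/4$. Alternatively, take $t=1-r$ and add many units with $\rho_k=r$. This shows that $1-r/9$ is optimal as a function of $r$.

**Theorem 5.2 (Budget maximizers).** *Suppose $1-\rho_k=\pi\in(0,1)$ in every unit and $\beta=(1+\pi)/2$. With budget maximizers, the class of all mechanisms is capped at*
$$\frac{3+\pi}{4}\Big/\Big(1-\frac1{2\sqrt M}\Big).$$

Letting $\pi\to0$ and $M\to\infty$ shows that $3/4$ is optimal for monotone administrators.

Both caps apply to mechanisms that obtain a perfectly calibrated predictor of the submitted records for free. When units control the records, such a predictor does not improve the worst-case guarantee over two group averages.

## 6 Heterogeneous Effects, Spillovers, and Group Interventions

Shirali et al. ask about network effects and about interventions that act on a whole unit, such as hiring a teacher. Our analysis uses only gain curves, so it covers both when the effects stay within a unit.

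Let each administrator privately know a compact set of *plans*, including the option of doing nothing. A plan has a cost $x\in[0,N]$ and a total gain $v\in[0,x]$. The bound $v\le x$ fixes the scale of gains. The gain may depend in any way on who is treated and how, but not on the plans of other units. Assume the center can measure the cost and total gain of a named plan. Let $V_k(x)$ be the largest expected gain of a lottery over plans with expected cost at most $x$.

**Corollary 6.1.** *Run the target rule with $s=0$ and with lotteries over plans in place of groups. Honesty is dominant for parochial administrators, expected spending is at most $B$, and the expected value is at least $8/9$ of that of the best choice of plans within the budget. At most four plans per unit need to be measured.*

*Proof.* The function $V_k$ is a gain curve. Every lottery yields a certificate. Every point $(C_k(u),u)$ lies on the boundary of the convex hull of the plans, so a lottery over at most two plans attains it. Treating a fraction of a group corresponds to mixing with the empty plan. These are the only properties of groups used in Theorem 4.2. ∎

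If the set of cost–gain pairs of each unit is convex, honest play needs no lotteries and meets the budget with certainty. This includes individual treatments with arbitrary effects in $[0,1]$.

## 7 Learning the Shortlist Statistics

The statistic of a shortlist may have to be estimated by sampling. A naive test of the administrator's claim would reward exaggeration within the margin of error. We avoid this by computing quotas and targets directly from lower confidence bounds.

Fix $\epsilon\in(0,1/2]$. Consider the sizes $x_j=\min\{N,(1+\epsilon)^j\epsilon B/M\}$ for $j\ge0$, and let $J$ be the number of distinct sizes. Each administrator submits one group of each size. Honesty means submitting the prefixes of her ranking. The center samples
$$n=\Big\lceil\frac{\log(2MJ/\epsilon)}{2\epsilon^2}\Big\rceil$$
members of each group and observes the fraction $f_j$ in need. It computes $\widehat Q_k$ and $\widehat T_k$ from (2), using the points $\big(x_j,\ x_j\max\{f_j-\epsilon,0\}\big)$.

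The *sampled quota rule* gives unit $k$ the quota $\widehat Q_k(\lambda)$, at the least $\lambda\ge0$ that meets the budget. Administrators supply only a ranking.

In the *sampled target rule*, administrators also announce gain curves when they submit their groups. Demands are $\widetilde C_k(\min\{\widehat T_k(\lambda),\widetilde V_k(N)\})$, and $\lambda\ge0$ is chosen as before. Funding stops when the demand is spent or the unit's total gain reaches $\widehat T_k(\lambda)$. This version assumes that the unit's total gain can be tracked.

**Theorem 7.1.** *Honesty is dominant in the sampled quota rule for monotone administrators, and in the sampled target rule for parochial administrators. Their expected values are at least*
$$\tfrac34\mathrm{OPT}(B)-7\epsilon B\qquad\text{and}\qquad\tfrac89\mathrm{OPT}(B)-7\epsilon B,$$
*respectively. Each uses $O\big(\epsilon^{-3}\log^2\frac{M}{\epsilon\beta}\big)$ samples per unit.*

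Here $B$ is the budget left after sampling. For fixed $M$ and $\beta$, the sample size is independent of $N$, so its relative cost vanishes as units grow.

## 8 Discussion

High inequality is needed when the center sees only unit averages. One more average per unit gives a constant share of the optimum at every level of inequality, and a second gives the best possible share for parochial administrators. The remaining loss is the cost of inducing units to reveal what they know. Inequality still helps, because units with widespread need reduce that cost.

Our benchmark is limited to the administrators' information. A predictor may have real value if it finds patterns that they miss. We also assume that administrators prefer more gain in their unit to less, which excludes favoritism toward particular recipients. Finally, we treat units as large and exclude spillovers between them. Finding the optimal guarantees under favoritism, under spillovers across units, or with several separate budgets remains open.

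## A Additional Related Work

Pooling strong and weak cases behind one calibrated signal is the basic move in Bayesian persuasion (Kamenica and Gentzkow, 2011) and in models of school transcripts (Ostrovsky and Schwarz, 2010). Banerjee et al. (2025) study the inefficiency it causes when a receiver selects by posterior mean. Part 2 of Proposition 3.1 is a simple instance of this known effect. Our contribution is the optimal rule for a center that can commit.

Our problem is one of approximate mechanism design without money (Procaccia and Tennenholtz, 2013) under partial verification (Green and Laffont, 1986). In the selfish knapsack problem of Feigenbaum and Johnson (2017), agents hide or invent items. Our administrators can also merge items, because only averages are verified.

Anari et al. (2014) obtain an optimal ratio of $1-1/e$ for budget-feasible procurement in large markets. They too buy a share of each offer that decreases with its ratio of cost to value. Their sellers maximize monetary profit, which leads to different incentive constraints. The constant $3/4$ also appears in the work of Johari and Tsitsiklis (2004), for equilibria of a mechanism with monetary bids.

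Galasso and Ravallion (2005) study decentralized targeting empirically. Hussam et al. (2022) find that community members hold useful information and distort it when resources depend on their reports. Deligkas et al. (2026) study fairness in two-level allocation.

## B Missing Proofs

### Proof of Proposition 3.1

*Part 1.* Let every unit have need rate $\pi=\sqrt\beta$. Independently, each administrator is *informed* with probability $\pi$, in which case $\tau$ is binary. Otherwise $\tau\equiv\pi$. Let $X_k$ be the spending in unit $k$.

An uninformed administrator gains $\pi X_k$. She can imitate an informed one by sending the same messages and forming groups of the same sizes, since their statistics are not measured. In equilibrium, therefore, $\mathbb E[X_k\mid\text{informed}]\le\mathbb E[X_k]$. The expected value is at most
$$\sum_k\big(\pi\,\mathbb E[X_k\mid\text{informed}]+\pi\,\mathbb E[X_k]\big)\le2\sqrt\beta\,B.$$
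The mass of individuals known to be in need is $\pi N$ times a $\mathrm{Bin}(M,\pi)$ variable. It has mean $B$ and concentrates as $M\to\infty$. Hence $\mathbb E[\mathrm{OPT}(B)]\ge(1-o(1))B$.

*Part 2.* Take $M=2$, $B=N$, and a small $\eta>0$. In unit 1, a mass $\eta N$ has $\tau=1$ and the rest has $\tau=\eta^2$. In unit 2, $\tau\equiv\eta$.

The need rate of unit 1 exceeds $\eta$. By submitting a single group, its administrator obtains the whole budget and the largest possible gain, $V_1(N)$. Since $\tau>0$ throughout her unit, this gain requires the whole budget. Every equilibrium thus has value $V_1(N)\le(\eta+\eta^2)N$. On the other hand, $\mathrm{OPT}(B)\ge\eta N+\eta(1-\eta)N$. The ratio is at most $(1+\eta)/(2-\eta)$, which tends to $1/2$. ∎

### Proof of Lemma 3.2

For $v>0$, the share is a nonincreasing Lipschitz function of $\lambda x/v$. For $v=0$ it is zero. It vanishes at $\lambda=\alpha$ because $v\le x$. This proves the lemma for finite $W$.

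Let $W$ contain all certificates, and assume $V(N)>0$, since otherwise $Q=T=0$. By monotonicity of the share, we may restrict to points $(x,V(x))$ for $Q$ and to points $(C(v),v)$ for $T$. At such points other than the origin, concavity gives $1\le x/v\le N/V(N)$. The objectives are thus Lipschitz in $\lambda$, uniformly over these points. They are also continuous along the two curves and tend to zero at the origin. Attainment and continuity follow. ∎

### Proof of Lemma 4.1

If $T=0$, the right side is nonpositive. Otherwise let $(x,v)$ attain $T$, so that $T<v\le V(N)$. Convexity gives $C(T)\le Tx/v$, and hence $T-\lambda C(T)\ge0$. We may thus assume $\alpha u>\lambda y$.

*Case $u\ge T$.* Convexity gives $C(T)\le TC(u)/u\le Ty/u$. By the definition of $T$,
$$T-\lambda C(T)\ge\frac Tu(u-\lambda y)\ge\phi_\lambda(y,u)(u-\lambda y)=\alpha u-\lambda y.$$

*Case $u<T$.* Since $C(u)\le y$, it suffices to prove $T-\lambda C(T)\ge\alpha u-\lambda C(u)$. Define
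$$D(w)=\frac{\lambda C(w)-sw}{1-s},\qquad z=\frac{\lambda x/v-s}{1-s}.$$
The function $D$ is convex. It is nonnegative because $\lambda\ge s$ and $C(w)\ge w$. Also $D(v)\le zv$. Using $\alpha-s=\frac89(1-s)$, we obtain $0\le z<8/9$ and
$$\theta:=\frac Tv=\frac{8/9-z}{1-z}.$$
After division by $1-s$, the desired inequality becomes
$$D(T)-D(u)\le T-\tfrac89u.\tag{3}$$

Put $a=u/v<\theta<1$. By convexity and nonnegativity of $D$,
$$D(T)-D(u)\le\frac{T-u}{v-u}\big(D(v)-D(u)\big)\le\frac{\theta-a}{1-a}\,zv.$$
So (3) follows if $(\theta-\frac89a)(1-a)-z(\theta-a)\ge0$. Let $h=8/9-z\in(0,8/9]$. Then $\theta(1-z)=h$ and $\theta=h/(h+1/9)$, and the last expression equals
$$\tfrac89a^2-(h+\theta)a+h.$$
As a quadratic in $a$, it has discriminant
$$
(h+\theta)^2-\tfrac{32}9h=\frac{h\big[h(h+\frac{10}9)^2-\frac{32}9(h+\frac19)^2\big]}{(h+\frac19)^2}=\frac{h\,(h-\frac89)\,(h-\frac29)^2}{(h+\frac19)^2}\le0.
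$$
The quadratic is therefore nonnegative, which proves (3). ∎

### Proof of Theorem 4.2

By Lemma 3.2, all demands are continuous and nonincreasing, and they vanish at $\alpha$. The price is thus well defined. Whenever it exceeds $s$, demands sum to exactly $B$.

*Incentives.* Fix a coalition and the actions of everyone outside it. Let $\lambda$ be the price when its members are honest. Member $k$ then gains $T_k(\lambda)$ and has demand $x_k=C_k(T_k(\lambda))$. Let $\lambda'$ and $x'_k$ be the price and demands after a deviation. By Steps 2 and 3, member $k$ now gains at most
$$\min\{T_k(\lambda'),\,V_k(x'_k)\},$$
where $T_k$ and $V_k$ are her true functions.

If $\lambda'\ge\lambda$, then $T_k(\lambda')\le T_k(\lambda)$, and no member is better off.

If $\lambda'<\lambda$, then $\lambda>s$, so the original demands sum to $B$. Outsiders' demands have weakly increased. Hence $\sum x'_k\le\sum x_k$, with both sums taken over the coalition. A member who is strictly better off must have $x'_k>x_k$. Some other member $j$ then has $x'_j<x_j$. Since $x_j$ is the least spending that achieves $T_j(\lambda)$, member $j$ is strictly worse off.

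Applying this to coalitions of size one shows that honesty is dominant.

*Value.* Under honest play, either $\lambda=s$ or $\sum_kx_k=B$. The value is therefore
$$\sum_kT_k+s\Big(B-\sum_kx_k\Big)=\lambda B+\sum_k\big(T_k-\lambda C_k(T_k)\big).$$
Let $(y_k)$ attain $\mathrm{OPT}(B-p)$, and apply Lemma 4.1 to the certificates $(y_k,V_k(y_k))$. The value is at least
$$\lambda B+\alpha\,\mathrm{OPT}(B-p)-\lambda(B-p)\ \ge\ \alpha\,\mathrm{OPT}(B-p)+sp.\qquad∎$$

### Proof of Corollary 4.4

Fix $r\in(q_c,1)$ and let $\kappa=M_r/M$. We first bound $\kappa$ away from zero. If $r>\bar\rho$, Markov's inequality gives $\kappa\ge1-\bar\rho/r$.

Suppose $r\le\bar\rho$. Let $R=\max\{\rho_k,r\}$ for a uniformly random $k$. Denote its distribution function by $F$ and its mean by $\mu\in[\bar\rho,\bar\rho+\kappa]$. For an independent copy $R'$, Jensen's inequality gives
$$\tfrac12\mathbb E|R-R'|=\int_r^1F(1-F)\le\frac{(\mu-r)(1-\mu)}{1-r}\le\frac{(\bar\rho-r)(1-\bar\rho)}{1-r}+\kappa.$$
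By the definition of the Gini index, $\bar\rho G=\frac12\mathbb E|\rho_k-\rho_{k'}|\le\frac12\mathbb E|R-R'|+\kappa$. Thus
$$2\kappa\ge\bar\rho G-\frac{(\bar\rho-r)(1-\bar\rho)}{1-r}.$$
The right side is strictly increasing in $r$ and vanishes at $q_c$, so it is positive.

It follows that $K/M_r\to0$. The first claim follows from Corollary 4.3 by letting $r$ decrease to $q_c$ slowly enough. For the second, use $\mathrm{OPT}(B-p)\le B-p$. The advantage over $\mathrm{OPT}(B-p)$ is then at least
$$(1-r)p-\big(r/9+o(1)\big)(B-p).$$
This is eventually positive if $p/B>r/(9-8r)$, which holds for $r$ close enough to $q_c$. ∎

### Proof of Theorem 5.1

*The instance.* Put
$$m=\frac{12tB}{L(4+5t)}\le\pi N,\qquad\ell=\frac{(2+t)m}{3t},\qquad\sigma=\frac{3t}{4-t}.$$
Then $B=\frac L2(\ell+\frac m2)$. In each of the $L$ designated units, select a *block* of size $\ell$ and total need $m$. Its need rate is $3t/(2+t)>\pi$. Together with $m\le\pi N$, this shows that the block fits in the unit. It also shows that the rest of the unit can be given a constant risk in $[0,\pi]$ consistent with $\rho_k$.

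Independently, each of these administrators has one of two equally likely types.

- A *flat* administrator assigns risk $3t/(2+t)$ to the entire block.
- An *informed* administrator identifies a mass $m/2$ of the block as certainly in need. She assigns the rest of the block the risk $(m/2)/(\ell-m/2)=\sigma$.

In every other unit, $\tau\equiv1-\rho_k\le t$.

*The incentive constraint.* An informed administrator can imitate any strategy of a flat one. She replaces each group $g$ by its average over the block, leaving it unchanged elsewhere. This preserves partitions, sizes, and gains, so the center sees the same transcript. Let $U$ and $X$ be the gain and spending in a designated unit. Since types are independent, every equilibrium satisfies
$$\mathbb E[U\mid\text{informed}]\ge\mathbb E[U\mid\text{flat}].\tag{4}$$

*Upper bounding the value.* In a flat unit, $U\le\frac{3t}{2+t}X$. Therefore
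$$U-tX\le\frac{1-t}3\,U.$$
In an informed unit, all risks outside the certain mass are at most $\sigma$, so $U\le\frac m2(1-\sigma)+\sigma X$. Multiplying by $t/\sigma=(4-t)/3$ and rearranging gives
$$U-tX\le\frac{1-t}3\,(2m-U).$$
Averaging these bounds and using (4), we obtain $\mathbb E[U-tX]\le(1-t)m/3$. In every other unit, $U-tX\le0$. The expected value is thus at most
$$tB+\frac{L(1-t)m}3=\frac{Lm(8+t)}{12}.$$

*Lower bounding the optimum.* Let $Z\sim\mathrm{Bin}(L,1/2)$ count the flat units. Treat $\min\{Z,L/2\}$ flat blocks and the certain mass of $\min\{L-Z,L/2\}$ informed units, using fractions if needed. The cost is at most $B$. Each of the two counts has expectation
$$\frac L2-\frac12\mathbb E\Big|Z-\frac L2\Big|\ge\frac L2\Big(1-\frac1{2\sqrt L}\Big).\tag{5}$$
Hence $\mathbb E[\mathrm{OPT}(B)]\ge\frac34Lm\big(1-\frac1{2\sqrt L}\big)$. Dividing the two bounds proves the theorem. ∎

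### Proof of Theorem 5.2

Let $m=\pi N$ and $t=\pi/2$. Independently and with equal probability, each administrator is either flat, with $\tau\equiv\pi$, or informed, with binary $\tau$. As above, an informed administrator can imitate a flat one. For budget maximizers this gives
$$\mathbb E[X\mid\text{informed}]\ge\mathbb E[X\mid\text{flat}].$$
In a flat unit, $U-tX=tX$. In an informed unit, $U-tX\le m-tX$. Thus $\mathbb E[U-tX]\le m/2$, and the expected value is at most
$$tB+\frac{Mm}2=\frac{Mm(3+\pi)}4.$$
The budget $B=\frac M2(N+m)$ suffices to treat $M/2$ flat units entirely, along with everyone in need in $M/2$ informed units. Each such unit yields $m$. By (5) with $L=M$, we have $\mathbb E[\mathrm{OPT}(B)]\ge Mm\big(1-\frac1{2\sqrt M}\big)$. ∎

### Proof of Theorem 7.1

*Incentives.* Fix the submissions and samples of the other units. The honest group of size $x_j$ has the largest possible need rate. Its binomial count can therefore be coupled to be at least the count of any other group of that size, independently for each $j$. Under this coupling, a deviation produces functions $\widehat Q'_k\le\widehat Q_k$ and $\widehat T'_k\le\widehat T_k$. Let $\lambda$ and $\lambda'$ be the prices under honesty and under the deviation.

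If $\lambda'<\lambda$, the honest quotas or demands exhaust the budget, and those of the other units weakly increase. The deviating unit then receives no more treatments, and so obtains no more gain.

If $\lambda'\ge\lambda$, its quota under the quota rule is at most $\widehat Q_k(\lambda)$. Its gain under the target rule is at most $\min\{\widehat T_k(\lambda),V_k(N)\}$. These are the honest outcomes. Honesty is thus optimal for every realization of the coupling, and hence in expectation.

*Value.* By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ every observed fraction is within $\epsilon$ of its mean. On this event, each point $(x,\hat v)$ used for unit $k$ is a certificate, and $\hat v\ge V_k(x)-2\epsilon x$.

Round an optimal allocation $(y_k)$ up to prescribed sizes $x_k\le(1+\epsilon)y_k+\epsilon B/M$. Then $\sum_kx_k\le(1+2\epsilon)B\le2B$. Apply Lemma 3.3 or Lemma 4.1 to the corresponding certificates $(x_k,\hat v_k)$. Since either $\lambda=0$ or the budget is exhausted, the value is at least
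$$\lambda B+\sum_k(\alpha\hat v_k-\lambda x_k)\ \ge\ \alpha\,\mathrm{OPT}(B)-4\epsilon B-2\epsilon B.$$
The failure event costs at most a further $\epsilon B$ in expectation.

Finally, $J=O\big(\epsilon^{-1}\log\frac1{\epsilon\beta}\big)$, and each unit contributes $nJ$ samples. This gives the stated sample size. ∎
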